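\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}

\title{Reinforcement Learning with an Unknown Smoothing Kernel:\\ Minimax Sample Complexity of Block MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel-smoothing methods for reinforcement learning (RL) assume that the learner is told which states are similar. We determine the cost of learning this information in the Block MDP model, where the states fall into $S$ cells and the map from states to cells is an unknown member of a class $\Phi$. The minimax number of episodes needed to find an $\eps$-optimal policy is
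\[
\frac{S\log|\Phi|}{\eps^2}+\frac{S^{3/2}\sqrt{\log|\Phi|}}{\eps^2}+\frac{S^2}{\eps},
\]
up to factors polynomial in the horizon, the number of actions and $\log(S/\eps)$. This holds once the horizon is at least logarithmic in $S$ and $\Phi$ may have at least polynomial size. The best earlier upper bound had order $S(S+\log|\Phi|)/\eps^2$, and the rate for known cells is $S/\eps^2$. An unknown similarity therefore costs a power of $S$ even when $\log|\Phi|$ is negligible, and the quadratic second-order term that can be removed in tabular RL becomes unavoidable. The upper bound rests on a confidence set, built from leave-one-out kernel statistics, that is accurate on every true cell without identifying the cells.
\end{abstract}

\noindent\textbf{Keywords:} Reinforcement learning, kernel smoothing, Block MDP, minimax sample complexity

\section{Introduction}

In a large state space, an RL algorithm must transfer experience between states. Kernel smoothing does this by averaging over states that are close in a given metric. Improving on \citet{domingues21a}, \citet{long26} obtained the regret bound
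\begin{equation}\label{eq:source}
\widetilde O\Big(\sqrt{H^3K|\mathcal C_\sigma|}+H^2|\mathcal C_\sigma||\widetilde{\mathcal C}_\sigma|+HK\sigma\Big)
\end{equation}
for such a method. Here $K$ is the number of episodes, $H$ is the horizon, and $|\mathcal C_\sigma|$ and $|\widetilde{\mathcal C}_\sigma|$ are the $\sigma$-covering numbers of the state--action space and the state space. The first term corresponds to a sample complexity linear in the covering number. The second is quadratic in it. Its tabular counterpart turned out to be removable \citep{zhang24}, and \citet{long26} suggest that similar decoupling arguments may be needed to sharpen their bound.

These results presuppose the metric. When states are images or sensor readings, finding a suitable metric is itself a learning problem, which \citet{sinclair23} describe as important and leave aside. Its basic form is the Block MDP \citep{krishnamurthy16,du19}. The learner has a class $\Phi$ of maps from states to $S$ cells, called decoders, and hence a class of pseudo-metrics $\rho_\phi(x,x')=\one[\phi(x)\neq\phi(x')]$. One of them is correct. Its covering number is $S$ and smoothing with it causes no bias, so the model isolates the cost of not knowing the metric.

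Write $\ell=\log(e|\Phi|)$ and let $A$ be the number of actions. Polynomial sample complexity has long been known for this model \citep{jiang17}. To our knowledge, the best bound is $SA(SA+\ell)/\eps^2$, up to horizon and logarithmic factors \citep{jin21,xie23}. With a known decoder the rate is $SA/\eps^2$. Does an unknown decoder cost only a factor $\ell$, or is the additional factor $S$ real?

We show that the answer depends on the accuracy. Take $A$ fixed and $\ell$ logarithmic in $S$. The additional factor is about $S$ at constant accuracy, and it decreases to $\sqrt S$ as $\eps$ decreases to $1/\sqrt S$. It decreases no further.

\begin{table}[t]
\centering\small
\caption{Episodes needed for an $\eps$-optimal policy, omitting powers of $H$ and logarithms other than $\ell$. The OLIVE and GOLF rows apply the general theorems of those papers to functions of $(\phi(x),a)$.}\label{tab}
\begin{tabular}{lll}
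\toprule
Paper & Sample complexity & Type\\
\midrule
Known decoder \citep{domingues21b,zhang24} & $SA/\eps^2$ & both\\
OLIVE \citep{jiang17} & $S^2A(SA+\ell)/\eps^2$ & upper\\
MusIK \citep{mhammedi23} & $\mathrm{poly}(S,A)\,\ell/\eps^2$ & upper\\
GOLF \citep{jin21,xie23} & $SA(SA+\ell)/\eps^2$ & upper\\
Theorem \ref{thm:upper} & $SA(\ell+\sqrt{SA\ell}+A)/\eps^2+S^2A^2/\eps$ & upper\\
Theorem \ref{thm:lower} & $SA(\ell+\sqrt{S\ell})/\eps^2+S^2/\eps$ & lower\\
\bottomrule
\end{tabular}
\end{table}

Our contributions, compared with earlier bounds in Table \ref{tab}, are the following.
\begin{enumerate}
\item We give an algorithm whose leading term grows as $S^{3/2}$ instead of $S^2$.
\item We prove two lower bounds, of orders $SA(\ell+\sqrt{S\ell})/\eps^2$ and $S^2/(\eps\log S)$. The second needs only $S$ candidate decoders. Together they match the upper bound in $S$, $\ell$ and $\eps$ simultaneously.
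\item We deduce that a regret bound of the form \eqref{eq:source} cannot be kept at a logarithmic price when the metric is unknown. The first term must grow at least as $S^{3/4}\sqrt K$, and a term nearly quadratic in $S$ is necessary.
\end{enumerate}
The bounds do not match in $A$ and $H$, and the algorithm is not computationally efficient.

Section \ref{sec:related} reviews earlier work and Section \ref{sec:problem} defines the model. The algorithm is in Section \ref{sec:alg} and its guarantees are in Section \ref{sec:theory}. Section \ref{sec:overview} explains the proofs, and Section \ref{sec:discussion} lists what remains open. Complete proofs are in the appendices.

\section{Related works}\label{sec:related}

\paragraph{Smoothing with a known metric.} \citet{domingues21a} and \citet{long26} analyze optimistic value iteration with Nadaraya--Watson estimates, and \citet{sinclair23} analyze adaptive partitions. \citet{hu26} determine the minimax regret for Sobolev reproducing kernels. In each case the geometry is given to the learner.

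\paragraph{Unknown representations.} Algorithms for Block MDPs either eliminate value functions \citep{jiang17,jin21,xie23} or learn a decoder explicitly \citep{du19,misra20,mhammedi23}. \citet{song24} allow continuous latent states. A recent preprint \citep{lowrank26} gives near-optimal bounds for low-rank MDPs with known rewards, using maximum likelihood over a class of transition models. Our learner has only a class of decoders, and the distributions of states within cells are arbitrary. We know of no earlier upper bound that is subquadratic in $S$ and logarithmic in $|\Phi|$ for this setting, and of no superlinear lower bound for $\Phi$ of polynomial size.

\paragraph{Testing and confidence sets.} In dimension $n$, detecting a signal costs about $\sqrt n$ while estimating it costs $n$ \citep{ingster03}. This is the basis of adaptive confidence balls \citep{baraud04,robins06}, and our confidence set is a localized version of them. Our statistic is of the kind used in kernel specification tests \citep{hardle93,zheng96}. \citet{foster19}, building on \citet{kong18}, use the same gap for model selection in contextual bandits. A related cost of certification appears in multi-distribution learning \citep{hanashiro26}.

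\paragraph{Other ingredients.} Our backward pass is policy search by dynamic programming \citep{bagnell03}, and our inner loop follows the optimistic elimination of \citet{jiang17}. The random batch lengths are inspired by universal restarts \citep{luby93} and precision sampling \citep{andoni11}. The second lower bound is a rich-observation combination lock, as in \citet{sekhari21} and \citet{li26}. Those locks hide the decoder in an enormous class, whereas ours has at most $S$ decoders. Its analysis uses the tree structure of sparse random graphs, as in the study of block models \citep{mossel15}.

\section{Problem formulation}\label{sec:problem}

Write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The notation $\widetilde O$ hides polylogarithmic factors in $S,A,H,1/\eps$ and $1/\delta$, and no dependence on $|\Phi|$. An episodic Markov decision process (MDP) with horizon $H$ has the following parts.

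(1) The state space $\X$ is an arbitrary measurable space, and the action set $\A$ has $A$ elements. States at different steps are distinct. Every episode starts at a known state $x_1$; a random start is covered by adding one step.

(2) Action $a_h$ at state $x_h$ produces an observed reward $r_h$ and a state $x_{h+1}\sim P_h(\cdot\mid x_h,a_h)$. Their law is unknown. We write $P_hW(x,a)=\int W\,dP_h(\cdot\mid x,a)$.

(3) Rewards are nonnegative and $\sum_hr_h\le1$ almost surely. This is the condition of \citet{long26} after division by $H$.

For a policy $\pi$, let $Q_h^\pi(x,a)$ be the expected reward from step $h$ onward when $a$ is played at $x$ and $\pi$ is followed afterwards. Let $V^\pi$ be the expected total reward and $V^*=\sup_\pi V^\pi$. The policy is $\eps$-optimal if $V^*-V^\pi\le\eps$. The learner knows a finite class $\Phi$ of measurable maps $\X\to[S]$.

\begin{assumption}[Block MDP]\label{ass}
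There are $\phi^*\in\Phi$ and, for the nonempty cells at each step, distributions $q_{h,s}$ on $\{x:\phi^*(x)=s\}$ such that
\begin{enumerate}
\item[(i)] the law of $(r_h,x_{h+1})$ given $(x_h,a_h)$ depends on $x_h$ only through $\phi^*(x_h)$;
\item[(ii)] every $P_h(\cdot\mid x,a)$ is a mixture of the distributions $q_{h+1,s}$, $s\in[S]$.
\end{enumerate}
\end{assumption}

By (i), $Q_h^\pi$ and $P_hW$ are functions of $(\phi^*(x),a)$ for every Markov policy $\pi$ and bounded $W$. Hence some optimal policy $\pi^*$ is a function of the step and of $\phi^*(x)$. By (ii), the law of $x_h$ under $\pi$ is $\sum_sd_h^\pi(s)q_{h,s}$, where $d_h^\pi(s)=\pr^\pi(\phi^*(x_h)=s)$ and $q_{1,\phi^*(x_1)}$ is the point mass at $x_1$.

Wasserstein continuity with respect to $\rho_{\phi^*}$ would constrain only the law of the next \emph{cell}, and that is too weak when the metric is unknown. A binary tree with one rewarding leaf satisfies it with two cells, ``on the rewarding path'' and ``off it''. With one decoder per leaf, that problem needs $\Omega(|\Phi|)$ episodes \citep[cf.][]{krishnamurthy16}.

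Let $N(\Phi,\eps)$ be the least number of episodes with which some learner returns an $\eps$-optimal policy, with probability at least $3/4$, in every MDP satisfying Assumption \ref{ass}. The returned policy may be randomized and history dependent.

\section{Algorithm}\label{sec:alg}

\subsection{Algorithm}

Kernel-Tested Policy Search (KTPS, Algorithm \ref{alg}) builds a policy $\hat\pi$ backwards. At stage $h$ the maps $\hat\pi_{h+1},\dots,\hat\pi_H$ are fixed, and the task is to estimate $f^*=Q_h^{\hat\pi}$. The algorithm keeps a set of \emph{candidates} for $f^*$. It also keeps a set of \emph{witnesses}, each of which claims that some policy reaches states where two candidates disagree. While a witness with a large claim survives, its policy is run for a random number of episodes and the new data are used for elimination.

For $\eps,\delta\in(0,1)$ and a sufficiently large absolute constant $C_1\ge1$, set
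\begin{gather*}
\tau=\frac{\eps}{38H},\qquad \eta=\frac1{5H},\qquad R_0=HS\Big\lceil\log_2\frac{2HS}\tau\Big\rceil,\qquad R=4R_0\Big\lceil\log_2\frac{3H}\delta\Big\rceil,\\
\iota=\log\frac{36HRS|\Phi|}\delta,\qquad \beta=C_1\big(\sqrt{SA\iota}+\iota+A\big),\qquad D=C_1\Big(SA\log\frac H\tau+\iota\Big).
\end{gather*}
The basic batch sizes at stage $h$ are
\[
b_h=\Big\lceil\frac A\tau\Big(\frac{4\beta}\tau+12D\Big)\Big\rceil,\qquad b_j=\Big\lceil\frac{32AHD}\tau\Big\rceil\quad(j<h).
\]

\begin{algorithm}[t]
\caption{KTPS}\label{alg}
\begin{algorithmic}[1]
\For{stage $h=H,H-1,\dots,1$}
\State Let all candidates and witnesses survive.
\For{round $t=1,\dots,R$}
\State If no surviving witness has $W_1(x_1)>17\tau$, leave this loop.
\State Choose such a witness and let $\pi^t$ be its policy.
\State Draw $U_t$ uniformly from $(0,1)$ and set $\nu_t=\min\{\lceil1/U_t\rceil,2HS\}$.
\For{$j=1,\dots,h$}
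\State Run $\nu_tb_j$ episodes that follow $\pi^t$ before step $j$ and act uniformly at step $j$.
\State After step $j$, these episodes follow $\hat\pi$ if $j=h$, and any fixed policy otherwise.
\EndFor
\State Discard the candidates that fail \eqref{eq:kernel} on this round's batch for step $h$.
\State Discard the witnesses that contain a discarded candidate.
\State Discard the witnesses that fail \eqref{eq:reach} on this round's batch for some $j<h$.
\EndFor
\State Let $\hat\pi_h$ be greedy for a surviving candidate (arbitrary if there is none).
\EndFor
\State \Return $\hat\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Kernel tests for the value functions}

\paragraph{1. Candidates and witnesses.} Let $\mathbb G=[0,1]\cap(\tau/H)\mathbb Z$. A candidate is a decoder $\phi\in\Phi$ together with a function $f(x,a)=g(\phi(x),a)$, where $g:[S]\times\A\to\mathbb G$.

A witness at stage $h$ consists of two candidates $f,f'$, a further decoder $\phi$, and maps $\pi_j:\X\to\A$ and $W_j:\X\to\mathbb G$ for $j<h$ that depend on $x$ only through $\phi(x)$. Its terminal function is
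\[
W_h(x)=\max_a|f(x,a)-f'(x,a)|.
\]
The witness claims that $\E^\pi W_h(x_h)\ge W_1(x_1)$.

\paragraph{2. Kernel test.} The batch for step $h$ gives triples $(x_i,a_i,y_i)$, where $y_i$ is the reward collected from step $h$ onward. Consider a candidate $f$ with decoder $\phi$. For $\psi\in\Phi$ and $s\in[S]$, put $I=\{i:\psi(x_i)=s\}$. Divide $I$ into classes according to the value of $(\phi(x_i),a_i)$, and let $N_i$ be the size of the class of $i$. Define
\[
B_{ii'}=\frac{\one[i\ne i'\text{ lie in the same class}]}{N_i},\qquad \lambda_i=1-\frac1{N_i}\qquad(i,i'\in I).
\]
Thus $B=B_{\phi,\psi,s}$ is the Nadaraya--Watson smoother of $\phi$ with its diagonal removed. The candidate passes if, for all $\psi,s$ and all $c\in\mathbb R^{\A}$,
\begin{equation}\label{eq:kernel}
\sum_{i\in I}\lambda_i\big(|f(x_i,a_i)-c(a_i)|-\tau\big)_+^2\le2\sum_{i,i'\in I}B_{ii'}\big(y_i-c(a_i)\big)\big(y_{i'}-c(a_{i'})\big)+\beta .
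\end{equation}
On each cell of each rival decoder, a candidate may therefore depart from a state-independent fit only as far as the data show that fit to be wrong.

\paragraph{3. Reachability test.} The batch for step $j<h$ gives transitions $(x_i,a_i,x_i')$. For a witness with decoder $\phi$, consider the sets
\[
E=\{(x,a):\psi(x)=s,\ \phi(x)\in Z,\ a=\pi_j(x)\},\qquad\psi\in\Phi,\ s\in[S],\ Z\subseteq[S].
\]
Put $X_E=\sum_i\one_E(x_i,a_i)W_j(x_i)$ and $Y_E=\sum_i\one_E(x_i,a_i)W_{j+1}(x_i')$. The witness passes if, for all such $E$,
\begin{equation}\label{eq:reach}
(1-\eta)X_E\le(1+\eta)Y_E+2D/\eta .
\end{equation}

\section{Theoretical guarantee}\label{sec:theory}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, with probability at least $1-\delta$, KTPS returns an $\eps$-optimal policy after
\[
\widetilde O\left(\frac{H^4SA\big(\ell+\sqrt{SA\ell}+A\big)}{\eps^2}+\frac{H^5SA(SA+\ell)}{\eps}\right)
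\]
episodes.
\end{theorem}

The proof is in Appendix \ref{app:upper}. No lower bound on the probability of reaching a cell is assumed, and no separation between cells.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $S\ge24$, $A\ge2$ and $H\ge2\log_2S$.
\begin{enumerate}
\item[(a)] For every $M\ge(SA)^9$ there are a finite state space and a class $\Phi$ with $|\Phi|\le M$ such that
\[
N(\Phi,\eps)\ge\frac{c\,SA\big(\log M+\sqrt{S\log M}\big)}{\eps^2}\qquad\text{for all }\eps\in(0,1/20].
\]
\item[(b)] There are a finite state space and a class $\Phi$ with $|\Phi|\le S$ such that
\[
N(\Phi,\eps)\ge\frac{c\,S^2}{\eps\log S}\qquad\text{for all }\eps\in(0,1/20].
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}.

\begin{corollary}\label{cor}
Let $S,A,H,M$ be as in Theorem \ref{thm:lower}.
\begin{enumerate}
\item[(a)] For all $\eps\le1/20$, up to factors polynomial in $A$, $H$ and $\log(S/\eps)$,
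\[
\sup_{\X,\ |\Phi|\le M}N(\Phi,\eps)\asymp\frac{S\log M}{\eps^2}+\frac{S^{3/2}\sqrt{\log M}}{\eps^2}+\frac{S^2}{\eps}.
\]
\item[(b)] For every $K$ there is a class with $|\Phi|\le M$ on which every learner has worst-case expected regret
\[
\E\sum_{k=1}^K(V^*-V^{\pi^k})=\Omega\left(\min\Big\{K,\ \sqrt{SAK\big(\log M+\sqrt{S\log M}\big)}+\frac{S^2}{\log S}\Big\}\right).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Theorem \ref{thm:upper} with $\delta=1/4$, stopping KTPS if it exceeds the stated number of episodes. Compare with the larger of the two lower bounds.

For (b), suppose that the expected regret is always at most $\mathcal R>0$, and put $\eps=4\mathcal R/K$. If $\eps>1/20$, then $\mathcal R>K/80$. Otherwise, by Markov's inequality, the policy of a uniformly chosen episode is $\eps$-optimal with probability at least $3/4$. Hence $K\ge N(\Phi,\eps)$. Solve this for $\mathcal R$ for each class in Theorem \ref{thm:lower}, and keep the class that gives the larger bound.
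\end{proof}

We make three remarks.

First, the rate has three regimes. If $\log M\ge S$, it is $S\log M/\eps^2$. If $\log M<S$, it is $S^{3/2}\sqrt{\log M}/\eps^2$ for $\eps\le\sqrt{\log M/S}$, and $S^2/\eps$ for larger $\eps$. For fixed $A$, the GOLF bound is thus optimal in the first regime. In the other two, KTPS improves on it by a factor $\min\{\sqrt{S/\log M},1/\eps\}$, apart from horizon and logarithmic factors.

Second, a learner can always run a tabular algorithm once for each decoder, at a cost proportional to $|\Phi|S$. At constant accuracy, Theorem \ref{thm:lower}(b) shows that this exhaustive search is nearly optimal in the worst case when there are about $S$ decoders.

Finally, all the hard instances have covering number at most $S$ at every scale under $\rho_{\phi^*}$, and zero smoothing bias. Corollary \ref{cor}(b) therefore applies to any guarantee that covers Block MDPs and is stated in terms of covering numbers and the logarithm of the number of candidate metrics.

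\section{Technique overview}\label{sec:overview}

The proof of Theorem \ref{thm:upper} has four parts:
\begin{itemize}
\item[(i)] a confidence set that is accurate on every true cell;
\item[(ii)] a good event on which both tests behave correctly;
\item[(iii)] optimism, which shows that a stage cannot stop too early;
\item[(iv)] a doubling argument, which shows that it stops after $\widetilde O(HS)$ rounds.
\end{itemize}

\subsection{A cellwise confidence set}

A least-squares confidence set allows a total squared error of order $SA+\ell$. A wrong decoder can split one true cell into many pieces and spend this whole allowance there. An optimistic learner may then pay for it once in each cell, which produces $S^2$. The kernel test reduces the allowance per cell to $\beta$.

\begin{theorem}\label{thm:cell}
Fix points $(x_i,a_i)$ and let $y_i=f^*(x_i,a_i)+\xi_i$. Suppose that $f^*$ is a $[0,1]$-valued function of $(\phi^*(x),a)$, and that the $\xi_i$ are independent and centered with $|\xi_i|\le1$. With probability at least $1-6S|\Phi|e^{-\iota}$:
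\begin{enumerate}
\item[(a)] every candidate $f$ with decoder $\phi^*$ and $\|f-f^*\|_\infty\le\tau$ passes \eqref{eq:kernel};
\item[(b)] every candidate $f$ that passes \eqref{eq:kernel} satisfies, for every $s\in[S]$,
\[
\sum_{i:\,\phi^*(x_i)=s}\big(|f-f^*|(x_i,a_i)-2\tau\big)_+\le\frac\beta\tau+SA .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:cell}. Its union bound is over decoders only. The much larger number of candidates enters later, through multiplicative concentration, and this affects only the $1/\eps$ term.

\subsection{A good event and optimism}

On the good event of Appendix \ref{app:good}, the rounded truth survives, and so does every witness whose claims are correct and whose candidates survive. In particular, if a surviving candidate were inaccurate along $\pi^*$, a witness with policy $\pi^*$ would keep the stage running (Appendix \ref{app:opt}).

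\subsection{Counting the rounds}

Theorem \ref{thm:cell} needs a design chosen before the noise is drawn. We therefore do not pool batches from different rounds, and each cell is controlled only by the batch that visited it most. The heavy tail of $\nu_t$ compensates for this. A batch is at least $u$ times the basic size with probability about $1/u$, although its mean size is larger only by a logarithm. A witness may owe its large claim to one cell or to $u$ cells that each contribute a share $1/u$. In both cases the expected number of cells whose best visit count doubles is at least a constant.

\subsection{The lower bounds}

Both constructions offer about $S$ routes. All but one use a single cell per step, and the special route uses about $S$ cells. The learner must examine a constant fraction of the routes. In (a), the special route has small reward differences between its cells, and detecting them takes about $A(\log M+\sqrt{S\log M})/\eps^2$ visits. In (b), it is a combination lock whose states look independent and uniform for the first $S/\log S$ passes, up to a constant factor.

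\section{Discussion}\label{sec:discussion}

We have determined how the sample complexity of Block MDPs depends on the number of cells, the size of the decoder class and the accuracy. When the metric has to be learned, the dominant cost is to certify, in each region, that no rival metric reveals finer structure there.

Several questions remain. For $A\le S$, the $1/\eps^2$ terms of our bounds differ by at most $\sqrt A$, apart from horizon and logarithmic factors. The $1/\eps$ terms differ by $A^2$. We have not optimized the powers of $H$, and KTPS enumerates exponentially many witnesses. We also do not prove a regret upper bound matching Corollary \ref{cor}(b), because KTPS explores with uniformly random actions. Finally, our upper bound uses exact cells and does not cover general Lipschitz models with an unknown metric.

\appendix

\section{Auxiliary results}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
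Let $X$ be a sum of independent $[0,1]$-valued variables and let $u>0$. With probability at least $1-2e^{-u}$, $|X-\E X|\le\sqrt{2u\E X}+2u/3$. On this event,
\begin{equation}\label{eq:bern}
|X-\E X|\le\eta'\E X+u/\eta'\qquad\text{for all }\eta'\in(0,1/2].
\end{equation}
\end{lemma}

\begin{lemma}[Hanson--Wright inequality; \citealp{rudelson13}]\label{lem:hw}
There is an absolute constant $C_0$ with the following property. Let $\xi$ have independent centered coordinates in $[-1,1]$, let $B$ be a fixed matrix and let $u>0$. With probability at least $1-2e^{-u}$,
\[
|\xi^\top B\xi-\E\xi^\top B\xi|\le C_0\big(\|B\|_F\sqrt u+\|B\|_{\rm op}u\big).
\]
\end{lemma}

\begin{lemma}[Performance difference; \citealp{kakade02}]\label{lem:pd}
For deterministic Markov policies $\pi$ and $\pi'$,
\[
V^{\pi}-V^{\pi'}=\sum_{h=1}^H\E^{\pi}\big[Q_h^{\pi'}(x_h,\pi_h(x_h))-Q_h^{\pi'}(x_h,\pi'_h(x_h))\big].
\]
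\end{lemma}

\section{Proof of Theorem \ref{thm:cell}}\label{app:cell}

Vectors are restricted to the index set $I$ under consideration. Write $\Lambda=\mathrm{diag}(\lambda_i)$, and identify $c$ with the vector $(c(a_i))_{i\in I}$.

\paragraph{Step 1: concentration.} Each $B_{\phi,\psi,s}$ is symmetric and nonnegative, has zero diagonal, and has row sums $\lambda_i\le1$. Hence $\|B\|_{\rm op}\le1$ and $\E\xi^\top B\xi=0$. Each of the at most $SA$ classes contributes at most $1$ to $\|B\|_F^2$. For large $C_1$, Lemma \ref{lem:hw} gives
\begin{equation}\label{eq:quad}
|\xi^\top B_{\phi,\psi,s}\,\xi|\le\beta/4
\end{equation}
with failure probability at most $2e^{-\iota}$. We require this for the at most $2S|\Phi|$ triples with $\phi=\phi^*$ or $\psi=\phi^*$.

Now take $\phi=\phi^*$ and any $\psi,s$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\Lambda^{1/2}(f^*-c)$, $c\in\mathbb R^\A$. Its rank is at most $A+1$. The positive semidefinite matrix $\Lambda^{1/2}\Pi\Lambda^{1/2}$ has operator norm at most $1$, and its trace and squared Frobenius norm are at most $A+1$. Lemma \ref{lem:hw} gives
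\begin{equation}\label{eq:lin}
\|\Pi\Lambda^{1/2}\xi\|^2\le\beta/8
\end{equation}
with failure probability at most $2e^{-\iota}$. The total failure probability is at most $6S|\Phi|e^{-\iota}$.

\paragraph{Step 2: proof of (a).} Fix $\psi,s,c$ and put $v=f^*-c$. This vector is constant on each class of $B=B_{\phi^*,\psi,s}$, so $Bv=\Lambda v$. Therefore
\begin{align*}
(y-c)^\top B(y-c)&=\xi^\top B\xi+2\langle\Pi\Lambda^{1/2}\xi,\Lambda^{1/2}v\rangle+v^\top\Lambda v\\
&\ge-|\xi^\top B\xi|-2\|\Pi\Lambda^{1/2}\xi\|^2+\tfrac12v^\top\Lambda v\ \ge\ \tfrac12v^\top\Lambda v-\tfrac12\beta,
\end{align*}
by \eqref{eq:quad} and \eqref{eq:lin}. Since $(|f-c|-\tau)_+\le|v|$ coordinatewise, \eqref{eq:kernel} holds.

\paragraph{Step 3: proof of (b).} Apply \eqref{eq:kernel} with $\psi=\phi^*$, and with $c(a)$ equal to the value of $f^*(\cdot,a)$ on cell $s$. Then $y-c=\xi$ on $I$. With $u_i=(|f-f^*|(x_i,a_i)-\tau)_+$, inequality \eqref{eq:quad} gives $\sum_{i\in I}\lambda_iu_i^2\le2\beta$.

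At most $SA$ indices have $N_i=1$, and each contributes at most $1$ to the sum in (b). The other indices have $\lambda_i\ge1/2$. Since $(u-\tau)_+\le u^2/(4\tau)$, their total contribution is at most $\beta/\tau$. \qed

\section{A good event}\label{app:good}

Fix a round $t$ of stage $h$, and condition on the past and on $\nu_t$. Then $f^*=Q_h^{\hat\pi}$ is fixed and each batch is an i.i.d.\ sample. Call the round \emph{good} if both of the following hold.
\begin{enumerate}
\item[(G1)] The conclusions of Theorem \ref{thm:cell} hold for the batch for step $h$.
\item[(G2)] Inequality \eqref{eq:bern} holds with $u=D$ for all sums $X_E,Y_E$ of all witnesses, and for the sums in Theorem \ref{thm:cell}(b) of all candidates and cells.
\end{enumerate}

\begin{lemma}\label{lem:good}
With probability at least $1-\delta/3$, every executed round is good.
\end{lemma}

\begin{proof}
Given also the pairs $(x_i,a_i)$ at step $h$, the returns $y_i\in[0,1]$ are independent with means $f^*(x_i,a_i)$. Thus (G1) fails with probability at most $6S|\Phi|e^{-\iota}=\delta/(6HR)$.

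There are $F=|\Phi||\mathbb G|^{SA}$ candidates. For each $j$ there are at most $|\Phi|^2S(2A)^S$ sets $E$, and at most $F^2$ possibilities for each of $W_j$ and $W_{j+1}$. So (G2) involves at most $3H|\Phi|^2S(2A)^SF^2$ sums. For large $C_1$, this number times $2e^{-D}$ is at most $\delta/(6HR)$. There are at most $HR$ rounds in total.
\end{proof}

The next lemma converts the tests into population bounds. Division by zero gives $+\infty$.

\begin{lemma}\label{lem:acc}
Suppose that round $t$ of stage $h$ is good. Every witness that survives it satisfies, for all $s\in[S]$,
\begin{align}
\E_{q_{h,s}}W_h&\le4\tau+\frac{\tau}{\nu_td_h^{\pi^t}(s)},\label{eq:acc1}\\
\E_{q_{j,s}}\Delta_j&\le\frac{\tau}{\nu_td_j^{\pi^t}(s)}\qquad(j<h),\label{eq:acc2}
\end{align}
where $\Delta_j(x)=\big(W_j(x)-e^{1/H}P_jW_{j+1}(x,\pi_j(x))\big)_+$ and $\pi$ is the policy of that witness.
\end{lemma}

\begin{proof}
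Let $f$ be a surviving candidate. By Theorem \ref{thm:cell}(b), (G2) with $\eta'=1/2$, and $SA\le D$,
\[
\frac{\nu_tb_hd_h^{\pi^t}(s)}A\sum_a\E_{q_{h,s}}\big(|f-f^*|(x,a)-2\tau\big)_+\le2\Big(\frac\beta\tau+SA\Big)+4D\le\frac{2\beta}\tau+6D .
\]
The choice of $b_h$ gives
\[
\E_{q_{h,s}}\max_a|f-f^*|\le2\tau+\frac\tau{2\nu_td_h^{\pi^t}(s)}.
\]
Adding this bound for the two candidates of the witness proves \eqref{eq:acc1}.

For $j<h$, combine \eqref{eq:reach} with (G2) at $\eta'=\eta$ to get
\[
(1-\eta)^2\E X_E\le(1+\eta)^2\E Y_E+4D/\eta .
\]
Since $\eta=1/(5H)$, this implies $\E X_E\le e^{1/H}\E Y_E+32HD$.

On the true cell $s$, the quantity $P_jW_{j+1}(x,\pi_j(x))$ depends on $x$ only through $\pi_j(x)$. So on this cell $\Delta_j$ is a function of $\phi(x)$, where $\phi$ is the decoder of the witness. Take $\psi=\phi^*$, and let $Z$ be the set of values of $\phi$ at which this function is positive. Then
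\[
\frac{\nu_tb_jd_j^{\pi^t}(s)}A\,\E_{q_{j,s}}\Delta_j=\E X_E-e^{1/H}\E Y_E\le32HD,
\]
and the choice of $b_j$ gives \eqref{eq:acc2}.
\end{proof}

\section{Optimism}\label{app:opt}

\begin{lemma}\label{lem:opt}
Suppose that all rounds of stage $h$ are good and that the stage ends through the stopping rule. Then some candidate survives, and every surviving candidate $\hat f$ satisfies
\[
\E^{\pi^*}\max_a|\hat f-f^*|(x_h,a)\le19\tau .
\]
\end{lemma}

\begin{proof}
Let $f^\circ$ be $f^*$ rounded down to $\mathbb G$, with decoder $\phi^*$. It survives by (G1). Form a witness from $\hat f$, $f^\circ$, the decoder $\phi^*$ and the policy $\pi^*$. For $j=h-1,\dots,1$, let $W_j(x)$ be $P_jW_{j+1}(x,\pi_j^*(x))$ rounded down to $\mathbb G$. This is a function of $\phi^*(x)$, as required.

For this witness, $\E X_E\le\E Y_E$ in every test. Since (G2) is uniform over witnesses,
\[
(1-\eta)X_E\le(1-\eta^2)\E X_E+(1-\eta)D/\eta\le(1+\eta)Y_E+2D/\eta .
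\]
So the witness survives, and the stopping rule gives $W_1(x_1)\le17\tau$. Each rounding loses at most $\tau/H$, so $\E^{\pi^*}W_h(x_h)\le18\tau$. Finally, $\|f^\circ-f^*\|_\infty\le\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\paragraph{Step 1: progress in one round.} Fix a stage $h$. For $j\le h$ and $s\in[S]$, define
\[
m_{j,s}^t=\max\Big\{\tau,\ \max_{t'<t}\nu_{t'}d_j^{\pi^{t'}}(s)\Big\}\in[\tau,2HS].
\]
Call round $t$ \emph{regular} if it is executed and all earlier rounds of the stage were good. This is determined before $\nu_t$ is drawn.

In a regular round, the chosen witness satisfies
\[
\E_{q_{h,s}}W_h\le4\tau+\tau/m_{h,s}^t,\qquad\E_{q_{j,s}}\Delta_j\le\tau/m_{j,s}^t\quad(j<h).
\]
If $m_{j,s}^t=\tau$, the bound holds because $W_h,\Delta_j\le1$. Otherwise it is Lemma \ref{lem:acc} for the round that attains the maximum. Iterating $\E^{\pi^t}W_j\le e^{1/H}\E^{\pi^t}W_{j+1}+\E^{\pi^t}\Delta_j$ gives
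\[
17\tau<W_1(x_1)\le e\tau\Big(4+\sum_{j\le h}\sum_s\frac{d_j^{\pi^t}(s)}{m_{j,s}^t}\Big).
\]
Since $17/e>6$, the numbers $p_{j,s}=d_j^{\pi^t}(s)/(2m_{j,s}^t)$ have sum greater than $1$.

Say that $(j,s)$ \emph{doubles} if $\nu_tp_{j,s}\ge1$, which implies $m_{j,s}^{t+1}\ge2m_{j,s}^t$. If $p_{j,s}\ge1/(2HS)$, this has conditional probability at least $\min\{1,p_{j,s}\}$. The smaller $p_{j,s}$ sum to at most $1/2$. Hence the conditional expected number of doublings in a regular round is at least $1/2$.

\paragraph{Step 2: the number of rounds.} A stage contains at most $R_0$ doublings. Given any history between two rounds, Step 1 therefore bounds the expected number of further regular rounds by $2R_0$. By Markov's inequality, there are $4R_0$ or more of them with conditional probability at most $1/2$.

Applying this to consecutive blocks of $4R_0$ rounds shows that a stage has $R$ regular rounds with probability at most $\delta/(3H)$. Together with Lemma \ref{lem:good}, with probability at least $1-2\delta/3$ all rounds are good and every stage ends through the stopping rule.

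\paragraph{Step 3: accuracy and cost.} On this event, let $\hat f_h$ be the candidate used at stage $h$. Since $\hat\pi_h$ is greedy for $\hat f_h$, Lemmas \ref{lem:pd} and \ref{lem:opt} give
\[
V^*-V^{\hat\pi}\le\sum_{h=1}^H2\,\E^{\pi^*}\max_a|\hat f_h-Q_h^{\hat\pi}|(x_h,a)\le38H\tau=\eps .
\]
The algorithm uses at most $HR$ independent multipliers. Each is at most $2HS$ and has mean at most $2+\log(2HS)$. By Lemma \ref{lem:bern}, their sum is $O(HR\log(2HS))=\widetilde O(H^2S)$ with probability at least $1-\delta/3$. A round uses $\nu_t\sum_{j\le h}b_j$ episodes, and
\[
\sum_{j\le h}b_j=O\Big(\frac{AH^2\beta}{\eps^2}+\frac{AH^3D}\eps\Big).
\]
Substituting $\beta$ and $D$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $m\ge8$ be the power of two in $(S/6,S/3]$. In both constructions, the first $\log_2m$ actions move down a deterministic binary tree and select a route $i\in[m]$. One fixed action means ``left'' and all others mean ``right''. Every decoder gives each internal node its own cell. Rewards not specified below are zero, and unused final steps are spent in a single absorbing state.

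Fix a learner that uses $T$ episodes. Let $\hat p_i$ be the probability that its returned policy selects route $i$. At most one route has $\hat p_i>1/2$.

\subsection{Proof of part (a)}

\paragraph{Step 1: the instances.} Put $J=\lfloor M/m\rfloor$ and $\gamma=10\eps\le1/2$. Then $J\ge M^{8/9}\ge(SA)^8$, so $\log J\ge30$. Route $i$ leads to the state
\[
\big(i,(c_j,\sigma_j)_{j\in[J]}\big),
\]
where the pairs $(c_j,\sigma_j)$ are drawn afresh, independently and uniformly from $[m]\times\{\pm1\}$. The decoder $\phi_{i,j}$ divides route $i$ into $2m$ cells according to $(c_j,\sigma_j)$, and gives every other route one cell. There are $mJ\le M$ decoders, each with fewer than $3m\le S$ cells.

The action at this state earns a Bernoulli reward. Under the null law $\pr_0$, its mean is always $1/2$. The instance $(i,a,j,\theta)$, with $\theta\in\{\pm1\}^m$, changes the mean of action $a$ on route $i$ to $(1+\gamma\sigma_j\theta(c_j))/2$. It satisfies Assumption \ref{ass} with decoder $\phi_{i,j}$, and its optimal value is $1/2+\gamma/4$. A policy with $\hat p_i\le1/2$ loses at least $\gamma/8>\eps$.

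\paragraph{Step 2: a neglected pair.} Set
\[
n=\Big\lfloor\frac{\max\{\log J,\sqrt{m\log J}\}}{16\gamma^2}\Big\rfloor\ge1 .
\]
It suffices to show that the learner fails with probability greater than $1/4$ on some instance if $T\le mAn/8$. In that case,
\begin{equation}\label{eq:budget}
\gamma^2T\le\frac{(SA)^{3/2}\log J}{128}\le J^{1/4},\qquad\gamma^2n\min\Big\{1,\frac{4\gamma^2n}m\Big\}\le\frac{\log J}{16}.
\end{equation}
By Markov's inequality and averaging, there is a pair $(i,a)$ for which the event
\[
\mathcal B=\{(i,a)\text{ is played at most $n$ times, and }\hat p_i\le1/2\}
\]
has $\pr_0(\mathcal B)\ge1-1/8-1/m\ge3/4$. Fix this pair.

Let $\pr_j$ be the law of the interaction when $\theta$ is uniform and the perturbation of instance $(i,a,j,\theta)$ is applied only to the first $n$ plays of $(i,a)$. This truncation does not change the probability of $\mathcal B$. Put $\bar\pr=J^{-1}\sum_j\pr_j$. We will show that $\mathrm{TV}(\pr_0,\bar\pr)<1/2$. Then $\bar\pr(\mathcal B)>1/4$, which proves the claim.

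\paragraph{Step 3: likelihood ratios.} In episode $t$, let $(c_{t,j},\sigma_{t,j})_j$ be the observed pairs and $y_t\in\{\pm1\}$ the reward recoded as a sign. Let $\chi_t$ indicate that the episode contains one of the first $n$ plays of $(i,a)$. Let $\mu_{j,t}(c)$ be the posterior mean of $\theta(c)$ under $\pr_j$ after $t$ episodes, and define
\[
\alpha_{j,t}=\sigma_{t,j}\,\mu_{j,t-1}(c_{t,j}),\qquad v_{j,t}=\frac1m\sum_c\mu_{j,t}(c)^2 .
\]
The likelihood ratio of $\pr_j$ to $\pr_0$ satisfies $L_{j,0}=1$ and
\[
L_{j,t}=L_{j,t-1}(1+\gamma\chi_ty_t\alpha_{j,t}).
\]
Under $\pr_0$, given the first $t-1$ episodes, the variables $\alpha_{j,t}\in[-1,1]$ are independent over $j$ and centered, with second moments $v_{j,t-1}$. The sign $y_t$ is uniform given everything observed before it.

The posterior of $\theta$ under $\pr_j$ is a product measure. When $\chi_t=1$, one of its means moves from $\mu$ to $(\mu\pm\gamma)/(1\pm\gamma\mu)$, a change of at most $2\gamma$. When $\chi_t=0$, none moves. The posterior means are $\pr_j$-martingales started at zero, so
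\[
\E_jv_{j,T}\le\min\{1,4\gamma^2n/m\}.
\]
Also, $v_{j,t}$ is a submartingale and $\chi_t$ is decided before the $t$-th posterior update. Hence
\begin{equation}\label{eq:post}
\sum_t\E_0[\chi_tL_{j,t-1}v_{j,t-1}]=\sum_t\E_j[\chi_tv_{j,t-1}]\le\sum_t\E_j[\chi_tv_{j,T}]\le n\min\Big\{1,\frac{4\gamma^2n}m\Big\}.
\end{equation}

\paragraph{Step 4: a truncated second moment.} Stop $L_{j,t}$ when it first exceeds $\sqrt J$. Let $\widetilde L_j$ be its stopped value at time $T$, and put $\widetilde L=J^{-1}\sum_j\widetilde L_j$. Define
\[
w_{j,t}=L_{j,t-1}\one\Big[\max_{t'<t}L_{j,t'}\le\sqrt J\Big],\qquad\text{so that }\E_0w_{j,t}^2\le\sqrt J .
\]
Orthogonality of martingale increments, the bound $\chi_t\le1$, independence over $j$ and \eqref{eq:budget} give
\begin{equation}\label{eq:second}
\E_0(\widetilde L-1)^2\le\gamma^2\sum_t\E_0\Big(\frac1J\sum_jw_{j,t}\alpha_{j,t}\Big)^2\le\gamma^2TJ^{-1/2}\le J^{-1/4}.
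\end{equation}
The same independence gives
\[
\E_0\Big|\frac1J\sum_jw_{j,t}(\alpha_{j,t}^2-v_{j,t-1})\Big|\le J^{-1/4}.
\]
For a uniform sign $y$ and $|u|<1$, we have $\E[(1+uy)\log(1+uy)]\le u^2$. Using this at each step, followed by the last display, \eqref{eq:post} and \eqref{eq:budget}, we obtain
\begin{align}
\frac1J\sum_j\E_0[\widetilde L_j\log\widetilde L_j]&\le\frac{\gamma^2}J\sum_{j,t}\E_0[\chi_tw_{j,t}\alpha_{j,t}^2]\notag\\
&\le\frac{\gamma^2}J\sum_{j,t}\E_0[\chi_tw_{j,t}v_{j,t-1}]+\gamma^2TJ^{-1/4}\le\frac{\log J}{16}+1.\label{eq:entropy}
\end{align}
Finally,
\[
(\widetilde L_j-L_{j,T})_+\le\widetilde L_j\one[\widetilde L_j>\sqrt J]\le\frac{2}{\log J}\big(\widetilde L_j\log\widetilde L_j+1\big).
\]
By \eqref{eq:second} and \eqref{eq:entropy},
\[
\mathrm{TV}(\pr_0,\bar\pr)=\E_0\Big(1-\frac1J\sum_jL_{j,T}\Big)_+\le J^{-1/8}+\frac18+\frac4{\log J}<\frac12 .
\]
This proves (a). \qed

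\subsection{Proof of part (b)}

\paragraph{Step 1: the instances.} Put $k=\log_2m-2\ge1$ and $p=5\eps$. Route $i$ leads to a leaf state. From there, any action enters \emph{corridor} $i$ with probability $p$, and otherwise leads to the absorbing state. A corridor has layers $l=0,\dots,k$, with states $(i,l,z)$ for labels $z\in[m]$. The construction uses $2\log_2m\le H$ steps.

The decoder $\phi_i$ separates the leaves and all labels of corridor $i$. It gives each other corridor one cell per layer. Including the absorbing state, it uses at most $2m\le S$ cells per step. There are $m\le S$ decoders.

In an \emph{ordinary} corridor, the labels are independent and uniform, whatever the actions, and there is no reward. Under $\pr_0$ all corridors are ordinary. In a \emph{locked} corridor, each pair $(l,z)$ is fixed in advance to be \emph{live} with probability $p_l=2^{-l}$ and \emph{dead} otherwise. It also receives a uniform key, left or right. All these choices are independent. The corridor then operates as follows.
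\begin{itemize}
\item The label at layer $0$ is uniform.
\item Playing the key at a live label leads to a uniform live label in the next layer. Every other move leads to a uniform dead label. If the required set is empty, the next label is uniform on $[m]$.
\item A live label in layer $k$ pays a Bernoulli$(1/2)$ reward.
\end{itemize}
If only corridor $i$ is locked, every realization satisfies Assumption \ref{ass} with decoder $\phi_i$. Since $mp_k=4$, every layer contains a live label with probability at least $1-\sum_{r\ge0}e^{-4\cdot2^r}>0.98$. In that case $V^*=p/2$, and a policy with $\hat p_i\le1/2$ loses at least $p/4>\eps$.

\paragraph{Step 2: a lock looks ordinary.}

\begin{lemma}\label{lem:lock}
Let an adaptive strategy make $n$ passes through one corridor, where $u=n(k+1)/m\le1/32$. The laws of its transcript in an ordinary corridor and in a randomly locked corridor have total variation distance at most $1/8$.
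\end{lemma}

\begin{proof}
Form a multigraph on all pairs $(l,z)$, with one edge for each observed transition. Let $C_t$ be the vertex set of the component containing pass $t$. Fix a transcript without rewards whose multigraph is a forest. We bound its likelihood ratio $L$, locked to ordinary, from below. The action probabilities cancel in this ratio.

Consider an edge $e$ from layer $l-1$ to layer $l$. Let $o_e$ indicate that its first endpoint is live and that the key was played. Let $g_e$ indicate that its second endpoint is live. Both have prior mean $p_l$. Hence
\[
\kappa_e=\frac{o_eg_e}{p_l}+\frac{(1-o_e)(1-g_e)}{1-p_l}
\]
averages to $1$ over the hidden variables of either endpoint, whatever those of the other endpoint are. Integrating out the leaves of the forest one at a time shows that $\prod_e\kappa_e$ is a probability density with respect to the prior. Under the resulting law $\widetilde\pr$, each vertex keeps its prior marginal and distinct components are independent.

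Let $\Gamma_l$ be the number of live labels in layer $l$, and $n_l$ the number of passes whose label in that layer is live. If $\kappa_e>0$, then $m$ times the transition probability along $e$ equals
\[
\kappa_e\,\frac{mp_l}{\Gamma_l}\quad\text{if }g_e=1,\qquad\kappa_e\,\frac{m(1-p_l)}{m-\Gamma_l}\quad\text{if }g_e=0 .
\]
The probability of observing no reward is $2^{-n_k}\ge e^{-n_k}$. Applying $1/x\ge e^{1-x}$ to each of the ratios above gives $L\ge\widetilde\E e^{-X}\ge1-\widetilde\E X$, where
\[
X=n_k+\sum_{l=1}^k\frac{(\Gamma_l-mp_l)(n_l-np_l)}{mp_l(1-p_l)} .
\]
Under $\widetilde\pr$, two liveness indicators in layer $l$ have covariance zero if they lie in different components, and at most $p_l(1-p_l)$ otherwise. Also $\widetilde\E n_k=4n/m\le2u$. Therefore
\begin{equation}\label{eq:forest}
L\ge1-2u-\frac1m\sum_{t=1}^n|C_t| .
\end{equation}

It remains to estimate the multigraph in an ordinary corridor. A given sequence of $r+1$ distinct passes has all its consecutive pairs intersecting with probability at most $((k+1)/m)^r$. So the expected number of passes in the component of a given pass is at most $\sum_{r\ge0}u^r$, and $\E|C_t|\le(k+1)/(1-u)$.

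Next consider the bipartite incidence graph between passes and vertices. Its expected number of cycles of length $2r$ is at most $n^r(m(k+1))^rm^{-2r}=u^r$. If it has no cycle, the multigraph is a forest, because it is obtained by replacing the star of each pass by a path through the same vertices. The multigraph thus fails to be a forest with probability at most $u^2/(1-u)$. By \eqref{eq:forest}, the total variation distance is
\[
\E(1-L)_+\le\frac{u^2}{1-u}+2u+\frac u{1-u}\le4u\le\frac18 .\qedhere
\]
\end{proof}

\paragraph{Step 3: conclusion.} Let $n=\lfloor m/(32(k+1))\rfloor$ and suppose that $T\le m(n+1)/(8p)$. Under $\pr_0$, the expected total number of corridor passes is $pT$. By Markov's inequality and averaging, there is an $i$ for which
\[
\mathcal B=\{\text{corridor $i$ is entered at most $n$ times, and }\hat p_i\le1/2\}
\]
has $\pr_0(\mathcal B)\ge3/4$.

A strategy with $n$ passes through corridor $i$ can decide whether $\mathcal B$ occurs, by simulating the learner and the rest of the MDP. By Lemma \ref{lem:lock}, $\mathcal B$ has probability at least $5/8$ when corridor $i$ is randomly locked. The learner then fails with probability at least $5/8-0.02>1/4$, and so it fails with probability greater than $1/4$ for some fixed lock. Consequently
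\[
N(\Phi,\eps)>\frac{m(n+1)}{8p}\ge\frac{m^2}{1280\,(k+1)\,\eps}.
\]
Since $m>S/6$ and $k+1\le\log_2S$, this proves (b). \qed

\end{document}
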